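# Least Favourable Prior for the Detection of Symmetric Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a signal is present with an unknown probability not exceeding $p^*$, the Bayes test tuned to $p^*$ keeps its nominal probability of error provided that $p^*$ is at most the least favourable prior. The detection threshold of Atto, Pastor and Mercier rests on the fact that this prior exceeds one half for a two-valued symmetric signal. We ask by how much it must exceed one half in general. Consider signals in $\mathbb R^n$ that have symmetric distributions, are observed in independent additive white Gaussian noise, and have minimax probability of error $\Phi(-z)$. For every $n$ and every $z>0$, the infimum of the excess is shown to lie within absolute constant factors of $z/(\sqrt n+z^3)$. The lower bound derives from a strengthening of Ehrhard's inequality for origin-symmetric convex sets. For sets of measure at least one half, including measures arbitrarily close to one, this strengthening is optimal up to an absolute constant factor.

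**Keywords:** Non-parametric detection, least favourable prior, minimax test, Ehrhard's inequality, symmetric convex sets.

## 1 Introduction

This paper deals with the detection of a random signal whose probability of presence is unknown but bounded from above. The noise is additive, white, Gaussian and independent of the signal.

In [1], Atto, Pastor and Mercier derive a threshold for wavelet denoising from such a problem, with the bound equal to one half. The delicate step of their proof concerns the signal that takes the values $\pm\rho$ with equal probabilities. They show that its least favourable prior, that is, the probability of presence that makes detection hardest, is strictly above one half. The argument adapts [9, Proposition VI.2] and depends on the explicit form of the likelihood ratio.

A strict inequality suggests that there is a margin. We therefore ask how far above one half the least favourable prior must be when the signal is only known to be symmetric. The answer depends on the dimension $n$ and on the minimax probability of error, which we write $\Phi(-z)$. The guaranteed margin is of order $z/\sqrt n$ when $z\leqslant n^{1/6}$, and of order $1/z^2$ beyond this point. Gaussian signals attain the first order, and the two-valued signal of [1] attains the second.

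The acceptance regions of the Bayes tests are symmetric convex sets. The question thus leads to that of improving Ehrhard's inequality [4] under symmetry. Livshyts [8] conjectured that the best improvement is dictated by round cylinders. We do not prove this conjecture. We determine the best improvement up to an absolute constant factor, simultaneously for all dimensions and all measures in $[1/2,1)$. Uniformity as the measure tends to one is the main difficulty, because this is where slabs take over from balls.

Section 2 recalls the detection problem and the earlier work on Ehrhard's inequality. The results are stated in section 3, and the examples proving their sharpness are given in section 4. Section 5 concludes, and the two longer proofs follow it as an appendix.

## 2 Least favourable priors and Ehrhard's inequality

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\gamma_n$ for the standard Gaussian measure on $\mathbb R^n$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

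Let $X\sim\gamma_n$ and let $S$ be an independent random vector that is not almost surely zero. We assume that $S$ is *symmetric*, meaning that $S$ and $-S$ have the same distribution. The observation is $X$ under $\mathcal H_0$ and $S+X$ under $\mathcal H_1$. The likelihood ratio is
$$L(x)=\mathbb E\big[e^{-|S|^2/2}\cosh\langle S,x\rangle\big].$$
The function $\ln L$ is even, convex and unbounded, and it attains its minimum on a proper subspace. Hence, under either hypothesis, the distribution function of $L$ is continuous, and it is strictly increasing on $[L(0),\infty)$.

If the signal is present with probability $p$, the Bayes test accepts $\mathcal H_1$ when $L>(1-p)/p$. Its probability of error is
$$V_S(p)=\mathbb E\min\big(1-p,\;pL(X)\big).$$
This function is concave, and $V_S'(p)$ is the miss probability of the test minus its false alarm probability. It has a unique maximizer $p_L(S)$, called the *least favourable prior*. At $p_L(S)$, the two error probabilities have a common value $v(S)\in(0,1/2)$, which is the minimax probability of error. If $\lambda=(1-p_L)/p_L$ is the corresponding threshold on $L$, then
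$$p_L(S)-\tfrac12=\tfrac12\tanh\big(\tfrac12\ln(1/\lambda)\big).\tag{1}$$

The error of the test tuned to $p^*$ is an affine function of the true prior, with slope $V_S'(p^*)$. This error is therefore at most $V_S(p^*)$ for every prior $p\leqslant p^*$ if and only if $p^*\leqslant p_L(S)$.

Ehrhard's inequality [4] states that, for convex sets $K_0,K_1$ and $K_s=(1-s)K_0+sK_1$ with $0<s<1$,
$$\Phi^{-1}(\gamma_n(K_s))\geqslant(1-s)\,\Phi^{-1}(\gamma_n(K_0))+s\,\Phi^{-1}(\gamma_n(K_1)).\tag{2}$$
Borell [3] extended it to Borel sets, and the equality cases are described in [10]. Parallel half-spaces give equality, so an improvement requires a restriction such as symmetry.

For symmetric convex sets, Eskenazis and Moschidis [6] proved that $\gamma_n^{1/n}$ is concave under Minkowski combinations. Above measure one half, this is weaker than Eq. (2). Livshyts [8] obtained set-dependent bounds that are exact on round cylinders, together with a non-sharp inequality valid for all symmetric convex sets. In the related symmetric isoperimetric problem, slabs are known to be optimal when the measure is close to one [2].

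**Remark 1** *By Eq. (2), a convex function of $X$ is distributed as a convex non-decreasing function of one standard normal variable. This fact is due to Ehrhard and is applied to log-convex densities in [7]. Used in our argument, it gives only $p_L(S)\geqslant1/2$. Our concern is the size of the margin.*

## 3 The margin above one half and its geometric origin

For $z>0$, define the guaranteed margin by
$$\Delta_n(z)=\inf\big\{p_L(S)-\tfrac12\ :\ S\text{ symmetric in }\mathbb R^n,\ v(S)=\Phi(-z)\big\}.$$

**Proposition 1** *There are absolute constants $c,C>0$ such that, for every $n\geqslant1$ and every $z>0$,*
$$c\,\frac{z}{\sqrt n+z^3}\ \leqslant\ \Delta_n(z)\ \leqslant\ C\,\frac{z}{\sqrt n+z^3}.\tag{3}$$

*Proof:* The upper bound is proved in section 4 and the lower bound in the appendix. ∎

No moment or amplitude condition is imposed on $S$. In a given dimension, the largest guaranteed margin is of order $n^{-1/3}$ and occurs for $z$ of order $n^{1/6}$. For larger $z$, the order of the margin no longer depends on the dimension.

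The lower bound relies on the following local statement, which requires no symmetry. The function $U$ below is concave by Eq. (2). For a half-space, it is affine with a gradient of norm one. The lemma shows that a smaller gradient forces curvature.

**Lemma 1** *Let $K\subset\mathbb R^d$ be convex with $0<\gamma_d(K)<1$, and put $U(x)=\Phi^{-1}(\gamma_d(K-x))$. At every point $x$ such that $|\nabla U(x)|\leqslant1/2$, and for every $y\in\mathbb R^d$,*
$$-\langle y,\nabla^2U(x)\,y\rangle\ \geqslant\ \frac{c}{\sqrt d+|U(x)|^3}\,\langle y,\nabla U(x)\rangle^2,\tag{4}$$
*where $c>0$ is an absolute constant.*

*Proof:* See the appendix. ∎

Call a $C^2$ function $\Psi:\mathbb R\to\mathbb R$ with $\Psi'>0$ *admissible in dimension $n$* if Eq. (2) holds with $\Psi\circ\Phi^{-1}$ in place of $\Phi^{-1}$ for all origin-symmetric convex sets $K_0,K_1\subset\mathbb R^n$ with measures in $(0,1)$. Ehrhard's inequality says that the identity is admissible. The ratio $\Psi''/\Psi'$ measures the improvement over it.

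**Proposition 2** *There are absolute constants $c_0,C>0$ such that the following holds for every $n\geqslant1$.*

*(i) The function*
$$\Psi_n(y)=y+c_0\int_0^y\!\!\int_0^t\frac{ds\,dt}{\sqrt n+|s|^3}\tag{5}$$
*is admissible in dimension $n$, and $1/2\leqslant\Psi_n'\leqslant3/2$.*

*(ii) Every function $\Psi$ that is admissible in dimension $n$ satisfies*
$$\frac{\Psi''(y)}{\Psi'(y)}\leqslant\frac{C}{\sqrt n+y^3}\qquad\text{for all }y\geqslant0.$$

*Proof:* Statement (ii) is proved in section 4. For (i), the bounds on $\Psi_n'$ hold as soon as $c_0\leqslant1/3$.

If $K_s=\mathbb R^n$ for one $s\in(0,1)$, the same is true for all of them and there is nothing to prove. Otherwise $h(s)=\Phi^{-1}(\gamma_n(K_s))$ is finite and concave on $(0,1)$. For $\eta>0$, let $U$ be the function associated by lemma 1 with the convex set
$$\{(x,t)\in\mathbb R^{n+1}:\ 0\leqslant\eta t\leqslant1,\ x\in K_{\eta t}\},$$
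and put $h_\eta(s)=U(0,s/\eta)$.

The function $\Phi(h_\eta)$ is the convolution of $\gamma_n(K_s)\mathbf 1_{[0,1]}(s)$ with $\mathcal N(0,\eta^2)$. Hence the concave functions $h_\eta$ converge to $h$ on $(0,1)$ as $\eta\to0$, and their derivatives stay bounded on any compact subinterval $I_0$. By symmetry,
$$\nabla U(0,s/\eta)=(0,\eta h_\eta'(s)).$$
For small $\eta$, lemma 1 thus applies throughout $I_0$ and gives
$$h_\eta''\leqslant-\frac{c\,(h_\eta')^2}{\sqrt{n+1}+|h_\eta|^3}.$$
If $c_0$ is small enough, it follows that $\Psi_n\circ h_\eta$ is concave on $I_0$. In the limit, $\Psi_n\circ h$ is concave on $(0,1)$.

Finally, $K_s\supset(1-s)K_0$, so $\liminf_{s\to0}\gamma_n(K_s)\geqslant\gamma_n(K_0)$. The same argument applies at $s=1$, and (i) follows. ∎

The conjecture of [8] amounts to saying that the largest possible $\Psi''/\Psi'$ is the one permitted by the dilates of round cylinders. Statement (ii) uses only slabs and balls, which are such cylinders. Proposition 2 therefore establishes the conjectured value up to an absolute factor for all $y\geqslant0$.

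## 4 Extremal examples

We use the Mills ratio
$$m(x)=\frac{\Phi(-x)}{\varphi(x)}=\int_0^\infty e^{-xt-t^2/2}\,dt.$$
It satisfies $x\leqslant1/m(x)\leqslant x+1/x$ for $x>0$. Moreover, for $Z\sim\mathcal N(0,1)$, the function
$$-(\ln m)'(x)=\mathbb E[Z-x\mid Z>x]\tag{6}$$
is positive, continuous and equivalent to $1/x$ as $x\to+\infty$.

Let $K$ be a symmetric slab or a centred ball, and define $g$ by $\gamma_n(g(y)K)=\Phi(y)$. If $\Psi$ is admissible, then $\Psi\circ g^{-1}$ is concave, which means that
$$\Psi''/\Psi'\leqslant g''/g'.\tag{7}$$

### 4.1 Slabs and two-valued signals

For $K=\{|x_1|\leqslant1\}$, we have $2\Phi(-g(y))=\Phi(-y)$. Let $y\geqslant1$. The inequality $1/m(x)\geqslant x$ gives $y\leqslant g(y)\leqslant y+(\ln2)/y$. Also,
$$g'=\frac{\varphi(y)}{2\varphi(g)}=\frac{m(g)}{m(y)}.$$
The derivative of $xm(x)=\int_0^\infty e^{-t-t^2/2x^2}dt$ is at most $2/x^3$. Therefore
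$$\frac{g''}{g'}=\frac{g\,m(g)-y\,m(y)}{m(y)}\leqslant\frac3{y^3}\qquad(y\geqslant1).\tag{8}$$

Now let $z\geqslant1$, $v=\Phi(-z)$ and $\xi=g(z)$. Take $S=\pm(\rho,0,\dots,0)$ with equal probabilities. The test $|x_1|>\xi$ is a likelihood ratio test with false alarm probability $v$. By continuity, we can choose $\rho$ so that its miss probability $\Phi(\xi-\rho)-\Phi(-\xi-\rho)$ also equals $v$.

Then $v(S)=v$ and $v\leqslant\Phi(\xi-\rho)\leqslant3v/2<1/2$, so that $\varphi(\xi-\rho)\geqslant\varphi(z)$. Consequently,
$$\frac1\lambda=\frac{2\varphi(\xi)}{\varphi(\xi-\rho)+\varphi(\xi+\rho)}\leqslant\frac{m(z)}{m(\xi)}\leqslant\frac{\xi+1/\xi}{z}\leqslant1+\frac2{z^2}.$$
By Eq. (1),
$$\Delta_n(z)\leqslant\frac1{2z^2}\qquad(z\geqslant1).\tag{9}$$

These inequalities also give $\rho=2z+o(1)$ as $z\to\infty$. For the amplitude $\rho=\sqrt{2\ln N}$ used in [1], proposition 1 with $n=1$ then shows that the margin is of exact order $1/\ln N$.

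### 4.2 Balls and Gaussian signals

We use a classical change of variable for the gamma distribution [11]. Let $\vartheta$ be the increasing smooth diffeomorphism of $\mathbb R$ defined by $e^{\vartheta(\zeta)}-1-\vartheta(\zeta)=\zeta^2$. For $\zeta\neq0$,
$$\vartheta'=\frac{2\zeta}{e^\vartheta-1},\qquad\frac{\vartheta''}{\vartheta'}=\frac1\zeta-\frac{2\zeta e^\vartheta}{(e^\vartheta-1)^2}.$$
Thus $\vartheta''/\vartheta'$ tends to zero at $\pm\infty$ and is bounded in absolute value by some $C_1$. Also, $\vartheta'$ is bounded on every half-line $[\zeta_0,\infty)$. Put $\varepsilon=C_1/\sqrt n$.

Write $|X|^2=n\,e^{\vartheta(\mathsf R/\sqrt n)}$. The density $f$ of $\mathsf R$ is proportional to $\varphi(r)\vartheta'(r/\sqrt n)$, so $\ln(f/\varphi)$ is $\varepsilon$-Lipschitz. Let $r(y)$ be the quantile of $\mathsf R$ of order $\Phi(y)$. The likelihood ratios of $f$ with respect to $\mathcal N(\pm\varepsilon,1)$ are monotone, which gives the first of the bounds
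$$|r(y)-y|\leqslant\varepsilon,\qquad r'(y)=\frac1{m(y)}\int_0^\infty\frac{f(r(y)+t)}{f(r(y))}\,dt\leqslant\frac{m(y-2\varepsilon)}{m(y)}.\tag{10}$$
The second follows from the first and the Lipschitz property. By Eq. (6), we obtain $r'\leqslant C$ on $[-1,1]$ and $r'(y)\leqslant1+C\varepsilon/(1+y)$ for $y\geqslant0$.

For the unit ball, $g(y)=\sqrt n\,e^{\vartheta(r(y)/\sqrt n)/2}$. Since $r'=\varphi(y)/f(r)$, the function $\ln g'$ equals $\frac12[\vartheta(r/\sqrt n)+r^2-y^2]$ up to an additive constant. Hence, for $y\geqslant0$,
$$\frac{g''}{g'}=\Big(r+\frac{\vartheta'(r/\sqrt n)}{2\sqrt n}\Big)r'-y\leqslant(y+C\varepsilon)\Big(1+\frac{C\varepsilon}{1+y}\Big)-y\leqslant\frac C{\sqrt n}.\tag{11}$$
Eqs. (7), (8) and (11) prove proposition 2 (ii).

Now let $z>0$, and let $x_\pm$ be the quantiles of $|X|^2$ of orders $\Phi(\pm z)$. Take $S\sim\mathcal N(0,\rho^2I)$ with $1+\rho^2=x_+/x_-$. The likelihood ratio test $|x|^2>x_+$ has both error probabilities equal to $\Phi(-z)$, and
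$$\ln\lambda=\frac{x_+-x_-}2-\frac n2\ln\frac{x_+}{x_-}=\frac{r(z)^2-r(-z)^2}2.$$
By Eq. (10), $|r(z)+r(-z)|\leqslant2\varepsilon$ and $r(z)-r(-z)\leqslant Cz$. Eq. (1) then gives $\Delta_n(z)\leqslant Cz/\sqrt n$. Together with Eq. (9), this proves the upper bound in proposition 1.

## 5 Conclusions and extensions

The strict inequality used in [1] holds for every non-zero symmetric signal in white Gaussian noise, with a guaranteed margin of order $z/(\sqrt n+z^3)$. Once $z\geqslant n^{1/6}$, the two-valued signal of [1] has the smallest possible margin, up to a constant factor.

The result depends on the noise distribution. Take the density $e^{-|x|}/2$ and $S=\pm\rho$. The Bayes test for $p=1/2$ is then $|x|>t$, where $e^{2t}+1=2e^\rho$. Its false alarm probability is $e^{-t}$ and its miss probability is $e^{-t}\tanh t$, so the least favourable prior is *below* one half. It would be interesting to know for which noise distributions a positive margin persists.

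We have not evaluated the constants, and we make no claim that $\Psi_n$ is optimal below measure one half. The exact value of $\Delta_n(z)$ also remains to be found.

## Proof of proposition 1 (lower bound):

Let $S$ be symmetric with $v(S)=\Phi(-z)$, and put $\alpha=z/(\sqrt n+z^3)\leqslant1$. By Eq. (1), it suffices to prove that $\ln(1/\lambda)\geqslant c\alpha$.

**[Step 1]: Reduction to one variable.**

The function $h(s)=\Phi^{-1}(\gamma_n\{\ln L\leqslant s\})$ is an increasing bijection from $(\ln L(0),\infty)$ onto $\mathbb R$. Let $g$ be its inverse. Then $\ln L(X)$ is distributed as $g(Z)$ with $Z\sim\mathcal N(0,1)$. The equality of the two error probabilities reads
$$g(z)=\ln\lambda,\qquad\int_{-\infty}^ze^{g}\varphi=\Phi(-z),\qquad\int_z^\infty e^{g}\varphi=\Phi(z).\tag{12}$$

The sublevel sets of $\ln L$ are symmetric and convex. A Minkowski combination of two of them lies in the sublevel set at the combined level. By proposition 2 (i), $\Psi_n\circ h$ is concave, so $g\circ\Psi_n^{-1}$ is convex and increasing. A supporting line at $\Psi_n(z)$ provides $b>0$ such that, for all $y$,
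$$g(y)\geqslant\ln\lambda+b\,(y-z)+b\,k(y),\tag{13}$$
where
$$k(y)=\frac{\Psi_n(y)-\Psi_n(z)}{\Psi_n'(z)}-(y-z)\geqslant0.$$

Let $Y\sim\mathcal N(2z,1)$, whose density is $e^{2z(y-z)}\varphi(y)$. By Eq. (5), $k\geqslant c(1+z)^2/(\sqrt n+z^3)$ on $[2z+1,2z+2]$. Hence there is an absolute constant $c_1\in(0,1/2]$ such that
$$z\,\mathbb E[k(Y)\mid Y>z]\geqslant2c_1(1+z)^2\alpha.\tag{14}$$
Set $\delta=c_1(1+z)\alpha$, and note that $\delta\leqslant z$.

**[Step 2]: The case $b\leqslant2z-\delta$.**

For $y<z$, Eq. (13) gives $g(y)\geqslant\ln\lambda+(2z-\delta)(y-z)$. By Eq. (12),
$$1\geqslant\lambda\,\mathbb E\big[e^{\delta(z-Y)}\mid Y<z\big].$$
Jensen's inequality and Eq. (6) yield
$$\ln(1/\lambda)\geqslant\delta\,\mathbb E[Z-z\mid Z>z]\geqslant\frac{c\,\delta}{1+z}\geqslant c\alpha.$$

**[Step 3]: The case $b>2z-\delta$.**

Here $b\geqslant z$. For $y>z$, Eq. (13) gives $g(y)\geqslant\ln\lambda+(2z-\delta)(y-z)+zk(y)$. By Eq. (12),
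$$1\geqslant\lambda\,\mathbb E\big[e^{-\delta(Y-z)+zk(Y)}\mid Y>z\big].$$
We have $\mathbb E[Y-z\mid Y>z]=z+\varphi(z)/\Phi(z)\leqslant1+z$. Jensen's inequality and Eq. (14) then give
$$\ln(1/\lambda)\geqslant c_1(1+z)^2\alpha\geqslant c_1\alpha.\qquad∎$$

## Proof of lemma 1:

The evolution of $\Phi^{-1}$ along the heat flow is Borell's idea [3]. Its stochastic treatment follows Eldan [5] and van Handel [12], and the exponential discount below is the one that appears in [12]. To obtain a strict gain, we perturb the diffusion matrix as well as the drift. The perturbation is isotropic when the gradient grows slowly. Otherwise it is carried by the large eigenvalues of the Hessian.

By translation, take $x=0$. If $\langle y,\nabla U(0)\rangle=0$, the claim follows from the concavity of $U$. We may thus assume that $\langle y,\nabla U(0)\rangle=1$, and we put
$$h=U(0),\qquad\Lambda=1+|h|,\qquad\mathcal D=-\langle y,\nabla^2U(0)y\rangle.$$
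The operator and Hilbert–Schmidt norms are denoted by $\|\cdot\|$ and $\|\cdot\|_2$.

**[Step 1]: The heat flow.**

For a positive definite matrix $R$ and $Z\sim\gamma_d$, let
$$M(R,x)=\mathrm P[x+R^{1/2}Z\in K],\qquad U(R,x)=\Phi^{-1}(M(R,x)).$$
These functions are smooth, and the derivative of $M$ with respect to $R$ in a symmetric direction $N$ is $\frac12\operatorname{tr}(N\nabla^2M)$.

Apply Eq. (2) to the sets $(K-x_i)/\varrho_i$, $i=0,1$, with weights $\varrho_i/(\varrho_0+\varrho_1)$. This shows that
$$(\varrho,x)\mapsto\varrho\,U(\varrho^2I,x)\quad\text{is concave on }(0,\infty)\times\mathbb R^d.\tag{15}$$

Let $R=rI$ with $1/2\leqslant r\leqslant1$, let $e$ be a unit vector and let $j\geqslant1$. Then
$$\partial_e^jM=r^{-j/2}\,\mathbb E\big[\mathbf 1_A\mathrm{He}_j(\langle Z,e\rangle)\big],$$
where $A=\{x+\sqrt rZ\in K\}$ and $\mathrm{He}_j$ is the Hermite polynomial. This polynomial is centred, so up to sign we may replace $A$ by its complement and assume that its probability is $q=\Phi(-|U|)$. The $L^p$ norm of $\mathrm{He}_j$ is at most $C_jp^{j/2}$. Hölder's inequality with $p=2+\ln(1/q)$ gives
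$$|\partial_e^jM|\leqslant C_j\,q\,(2+\ln(1/q))^{j/2}\leqslant C_j\,\varphi(U)(1+|U|)^{j-1}.$$
By the chain rule,
$$|\nabla U|\leqslant C,\qquad\|\nabla^2U\|\leqslant C(1+|U|).\tag{16}$$
Every other partial derivative of $U$ in $(R,x)$ at such points is bounded by a polynomial in $|U|$. These polynomials may depend on $d$ and serve only to ensure integrability.

**[Step 2]: Three martingales.**

Let $W$ be a standard Brownian motion in $\mathbb R^d$ on $[0,1/2]$. Let $u_t$, $G_t$ and $H_t$ be the values of $U$, $\nabla U$ and $-\nabla^2U$ at $((1-t)I,W_t)$. The matrix $H_t$ is positive semidefinite. Put $\tau_t=\int_0^t|G_s|^2ds$, which is at most $C$. Itô's formula gives
$$du=\langle G,dW\rangle+\tfrac12u|G|^2dt.$$
It follows that $D_t=e^{\tau_t/2}\varphi(u_t)/\varphi(h)$ satisfies $dD=-Du\langle G,dW\rangle$ and is a bounded positive martingale.

Under $\widetilde{\mathrm P}=D_{1/2}\mathrm P$, the process $\widetilde W_t=W_t+\int_0^tu_sG_s\,ds$ is a Brownian motion. We write $\widetilde{\mathbb E}$ for the expectation under $\widetilde{\mathrm P}$, and $\widetilde{\mathbb E}_t$ for the conditional expectation given the past at time $t$. Set
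$$\hat u=e^{\tau/2}u,\qquad\hat G=e^{-\tau/2}G,\qquad\hat H=e^{-\tau/2}H,\qquad Q=\hat H+\hat u\,\hat G\hat G^{\mathsf T}.$$
The processes $\nabla M=\varphi(u)G$ and $-\nabla^2M=\varphi(u)(H+uGG^{\mathsf T})$ are bounded $\mathrm P$-martingales. Dividing them by $D$ shows that $\hat G$ and $Q$ are $\widetilde{\mathrm P}$-martingales. Moreover,
$$d\hat u=e^{\tau/2}\langle G,d\widetilde W\rangle,\qquad d\hat G=-\hat H\,d\widetilde W,\qquad\int_0^t|\hat G_s|^2ds=1-e^{-\tau_t}.\tag{17}$$
From Eqs. (16) and (17),
$$|\hat G|\leqslant C,\qquad\|\hat H\|+\|Q\|\leqslant C(1+|\hat u|),\qquad\widetilde{\mathbb E}_t\int_t^{1/2}\|\hat H_s\|_2^2\,ds\leqslant C.\tag{18}$$

The martingale $\hat u$ has a bounded diffusion coefficient. Each conditional moment of $\sup_{s\geqslant t}|\hat u_s-\hat u_t|$ is therefore bounded by a constant depending only on its order. In particular, $\Lambda_*=1+\sup_{t\leqslant1/2}|\hat u_t|$ has finite moments of all orders, and $\widetilde{\mathbb E}\Lambda_*\leqslant C\Lambda$.

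**[Step 3]: A lower bound on $\mathcal D$ for each perturbation of the diffusion matrix.**

Let $t_1\leqslant1/2$. Let $\omega$ be a bounded progressively measurable process of symmetric matrices such that $\int_0^{t_1}\omega\,dt=-\theta I$ for a constant $\theta$. Put
$$N=\int_0^{t_1}\omega^2dt+\frac{\theta^2}{1-t_1}I,\qquad w^2=\int_0^{t_1}\|\omega\|^2dt.$$
We claim that
$$\mathcal D\geqslant2\,\widetilde{\mathbb E}\int_0^{t_1}\langle\hat G,\omega\hat G\rangle dt+\frac{2\theta}{1-t_1}\widetilde{\mathbb E}e^{-\tau_{t_1}}-\widetilde{\mathbb E}\operatorname{tr}(NQ_{t_1})-C\,\widetilde{\mathbb E}[\Lambda_*w^2].\tag{19}$$

Let $Y_t=y+\int_0^t\omega\,dW+\int_0^t\beta\,ds$, where the drift $\beta$ is chosen below. For small $|\epsilon|$, define
$$R_t^\epsilon=I-\int_0^t(I+\epsilon\omega)^2ds,$$
$$u^\epsilon=U(R^\epsilon,W+\epsilon Y),\qquad G^\epsilon=(I+\epsilon\omega)\nabla U(R^\epsilon,W+\epsilon Y).$$
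Itô's formula and the heat equation give
$$du^\epsilon=\langle G^\epsilon,dW\rangle+\Big[\tfrac12u^\epsilon|G^\epsilon|^2+\epsilon\langle\beta,(I+\epsilon\omega)^{-1}G^\epsilon\rangle\Big]dt.$$

Let $a=\partial_\epsilon u^\epsilon$, $b=\partial_\epsilon^2u^\epsilon$ and $\mu=\partial_\epsilon G^\epsilon$, all taken at $\epsilon=0$. Thus $a_0=1$ and $b_0=-\mathcal D$. The process $u^\epsilon$ is a smooth function of $\epsilon$ and of the state $(t,W,Y,\int\omega,\int\omega^2)$, and this state does not depend on $\epsilon$. We may therefore differentiate Itô's formula in $\epsilon$. In terms of $\widetilde W$, the result is
$$da=\langle\mu,d\widetilde W\rangle+\big[\tfrac12a|G|^2+\langle\beta,G\rangle\big]dt,$$
$$db=\langle\partial_\epsilon^2G^\epsilon|_{\epsilon=0},d\widetilde W\rangle+\big[\tfrac12b|G|^2+2a\langle G,\mu\rangle+u|\mu|^2+2\langle\beta,\mu-\omega G\rangle\big]dt.$$

We choose
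$$\beta=-aG+\kappa\mu,\qquad\kappa=1+|u|.$$
The quantities $a-\langle G,Y\rangle$ and $\mu+HY$ do not involve $Y$ and are bounded by polynomials in $\Lambda_*$. This choice therefore defines $Y$ by a linear equation whose drift matrix $-(GG^{\mathsf T}+\kappa H)$ is negative semidefinite. Consequently, $\sup|Y|$ is at most a polynomial in $\Lambda_*$ times $1+\sup|\int\omega\,d\widetilde W|$. All moments are thus finite, and the stochastic integrals above are martingales.

With $\hat a=e^{\tau/2}a$, we obtain
$$d\hat a=e^{\tau/2}\big(\langle\mu,d\widetilde W\rangle+\kappa\langle\mu,G\rangle dt\big),\tag{20}$$
and the drift of $e^{-\tau/2}b$ is
$$e^{-\tau/2}(u+2\kappa)|\mu|^2+2\hat a\langle\hat G,\omega\hat G\rangle-2\kappa\langle\mu,\omega\hat G\rangle.\tag{21}$$

At time $t_1$, we have $R^\epsilon=\varrho(\epsilon)^2I-\epsilon^2N$, where $\varrho(\epsilon)=\sqrt{1-t_1}+\epsilon\theta/\sqrt{1-t_1}$ is affine in $\epsilon$. By Eq. (15), the second derivative of $U(\varrho(\epsilon)^2I,W+\epsilon Y)$ at $\epsilon=0$ is at most $-2\theta a/(1-t_1)$. The term $-\epsilon^2N$ contributes $-\operatorname{tr}(N\nabla^2M)/\varphi(u)$ to $b$. Hence, at time $t_1$,
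$$e^{-\tau/2}b\leqslant-\frac{2\theta}{1-t_1}e^{-\tau}\hat a+\operatorname{tr}(NQ).\tag{22}$$

Put $\mathcal I=\widetilde{\mathbb E}\int_0^{t_1}\kappa|\mu|^2dt$. Since $u+2\kappa\geqslant\kappa$, Eqs. (21) and (22) give
$$\begin{aligned}\mathcal D\geqslant{}&c\,\mathcal I+2\,\widetilde{\mathbb E}\int_0^{t_1}\big[\hat a\langle\hat G,\omega\hat G\rangle-\kappa\langle\mu,\omega\hat G\rangle\big]dt\\&+\frac{2\theta}{1-t_1}\widetilde{\mathbb E}[e^{-\tau_{t_1}}\hat a_{t_1}]-\widetilde{\mathbb E}\operatorname{tr}(NQ_{t_1}).\end{aligned}$$
Now replace $\hat a$ by $1$ in both places and drop the term $\kappa\langle\mu,\omega\hat G\rangle$. Since $|\theta|\leqslant w$, the error is at most
$$C\,\widetilde{\mathbb E}\Big[w\sup|\hat a-1|+\int_0^{t_1}\kappa|\mu|\,\|\omega\|\,dt\Big]\leqslant C\,\mathcal I^{1/2}\big(\widetilde{\mathbb E}[\Lambda_*w^2]\big)^{1/2}.$$
Here we used Eq. (20), Doob's inequality, the Cauchy–Schwarz inequality and $1\leqslant\kappa\leqslant\Lambda_*$. The term $c\,\mathcal I$ absorbs this error at the price of $C\,\widetilde{\mathbb E}[\Lambda_*w^2]$, which proves Eq. (19).

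**[Step 4]: Curvature at time $t$ forces later fluctuations of the gradient.**

Let $t\leqslant1/4$ and let $e$ be a unit vector determined by the past at time $t$. Put
$$\nu=\langle e,\hat H_te\rangle,\qquad J_t(e)=\widetilde{\mathbb E}_t\int_t^{t+1/4}|\hat H_se|^2ds.$$
By Eq. (17), $J_t(e)=\widetilde{\mathbb E}_t\langle\hat G_{t+1/4},e\rangle^2-\langle\hat G_t,e\rangle^2$. We claim that
$$J_t(e)\geqslant c\min(\nu^2,\nu/\Lambda)\qquad\text{on }\{|\hat u_t|\leqslant\Lambda\}.\tag{23}$$

The process $\langle e,Qe\rangle=\langle e,\hat He\rangle+\hat u\langle\hat G,e\rangle^2$ is a martingale after time $t$. By Eq. (17), the drift of its second term is at most $(|\hat u|\,|\hat He|+C)|\hat He|$.

Let $\sigma_s=|\hat u_s-\hat u_t|$. If $\sigma_s\leqslant\Lambda$, then $|\hat u_s|\leqslant2\Lambda$. Otherwise $|\hat u_s|\leqslant2\sigma_s$, and $|\hat H_se|\leqslant C\sigma_s$ by Eq. (18). In both cases,
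$$|\hat u_s|\,|\hat H_se|\leqslant2\Lambda|\hat H_se|+C\sigma_s^2.$$
Since $\widetilde{\mathbb E}_t\sigma_s^4\leqslant C$, we get, for every $s\in[t,t+1/4]$,
$$\nu\leqslant\widetilde{\mathbb E}_t|\hat H_se|+2\Lambda J_t(e)+C\sqrt{J_t(e)}.$$
Averaging over $s$ gives $\nu\leqslant2\Lambda J_t(e)+C\sqrt{J_t(e)}$, which implies Eq. (23).

**[Step 5]: End of the proof.**

Let $t_0\leqslant1/4$ be a small absolute constant, to be fixed below. We distinguish two cases.

*First case: $\widetilde{\mathbb E}|\hat G_{t_0}|^2\leqslant1/2$.* Take $t_1=t_0$ and $\omega=-\delta I$ with $\delta>0$, so that $\theta=\delta t_0$. By Eq. (17), and because $\widetilde{\mathbb E}|\hat G_t|^2$ is non-decreasing, the first two terms of Eq. (19) add up to
$$\frac{2\delta}{1-t_0}\Big(t_0-\widetilde{\mathbb E}\int_0^{t_0}|\hat G|^2dt\Big)\geqslant\delta t_0.$$
Here $N=\delta^2t_0I/(1-t_0)$. The expectation of $\operatorname{tr}Q_t$ does not depend on $t$, and $\operatorname{tr}Q_t\leqslant\sqrt d\,\|\hat H_t\|_2+C\Lambda_*$. Averaging over $[0,1/2]$ and using Eq. (18) gives
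$$\widetilde{\mathbb E}\operatorname{tr}Q_{t_0}\leqslant C(\sqrt d+\Lambda).$$
Thus $\mathcal D\geqslant\delta t_0-C\delta^2(\sqrt d+\Lambda)$. Optimizing over $\delta$ yields
$$\mathcal D\geqslant\frac{c\,t_0^2}{\sqrt d+\Lambda}.\tag{24}$$

*Second case: $\widetilde{\mathbb E}|\hat G_{t_0}|^2>1/2$.* Let
$$T=t_0\wedge\inf\{t:|\hat u_t-h|\geqslant1\}.$$
Then $\widetilde{\mathrm P}[T<t_0]\leqslant\widetilde{\mathbb E}(\hat u_T-h)^2\leqslant Ct_0$. The hypothesis of the lemma gives $|\hat G_0|^2\leqslant1/4$, so that
$$\widetilde{\mathbb E}\int_0^T\|\hat H\|_2^2\,dt=\widetilde{\mathbb E}|\hat G_T|^2-|\hat G_0|^2\geqslant\tfrac14-Ct_0.$$

For $t\in[0,T]$, let $(e_i)$ be a measurably chosen orthonormal eigenbasis of $\hat H_t$, with eigenvalues $\nu_i$. Put
$$\Pi_t=\sum_{\nu_i>1/\Lambda}\nu_i\,e_ie_i^{\mathsf T},$$
and set $\Pi_t=0$ for $t\notin[0,T]$. By Eqs. (23) and (18), the remaining eigenvalues satisfy
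$$\sum_{\nu_i\leqslant1/\Lambda}\nu_i^2\leqslant C\sum_iJ_t(e_i)\leqslant C.$$
Hence
$$\mathcal E:=\widetilde{\mathbb E}\int_0^{t_0}\|\Pi_t\|_2^2\,dt\geqslant\tfrac14-Ct_0,$$
where $C$ does not depend on $t_0$. We now fix $t_0$ so that the right-hand side is at least $1/8$.

Take $t_1=1/2$ and $\omega_t=\delta(\Pi_{t-1/4}-\Pi_t)$ with $\delta>0$. This process is bounded and progressively measurable, and $\theta=0$. By Eq. (23),
$$\widetilde{\mathbb E}\int_0^{1/2}\langle\hat G,\omega\hat G\rangle dt=\delta\,\widetilde{\mathbb E}\int_0^T\sum_{\nu_i>1/\Lambda}\nu_iJ_t(e_i)\,dt\geqslant\frac{c\,\delta\,\mathcal E}\Lambda.$$
Furthermore, $w^2\leqslant\operatorname{tr}N=2\delta^2\int_0^T\|\Pi_t\|_2^2dt$ and $\|Q_{1/2}\|\leqslant C\Lambda_*$. Since $\widetilde{\mathbb E}_t\Lambda_*\leqslant C\Lambda$ on $\{t\leqslant T\}$, the last two terms of Eq. (19) cost at most $C\delta^2\Lambda\mathcal E$. Thus
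$$\mathcal D\geqslant\big(c\,\delta/\Lambda-C\delta^2\Lambda\big)\,\mathcal E.$$
Taking for $\delta$ a small multiple of $\Lambda^{-2}$ yields
$$\mathcal D\geqslant c/\Lambda^3.\tag{25}$$

Each of Eqs. (24) and (25) implies $\mathcal D\geqslant c/(\sqrt d+|h|^3)$, which is Eq. (4). ∎
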